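\documentclass{article}

\usepackage{amsfonts,amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]

\newcommand{\qed}{\hfill$\Box$\\}
\newcommand{\proof}{~\\ \noindent {\bf Proof: }}
\newcommand{\tV}{\tilde{V}}
\newcommand{\dd}{\,\text{\rm d}}
\newcommand{\E}{{\sf E}}
\newcommand{\cM}{{\cal M}}
\def\P{{\sf P}}

\begin{document}

\title{A multi-temperature diffusion network\\
and the worst-case rate of annealing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
Wong's diffusion network minimizes a function $V$ on a cube by noisy
gradient descent at a temperature common to all $n$ neurons.
We give each neuron its own temperature and gain, chosen from the
interaction graph and the time horizon $t$. If $V$ is smooth, has finite
range on $\mathbb{Z}^d$, $d\geq2$, and has partial derivatives bounded by one,
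then the expected excess of $V$ over its minimum, per neuron, is at most
$(\log t)^{-1/(d-1)+o(1)}$, uniformly in $n$ and the initial state.
With a common temperature and gain and a uniformly random start, the
worst-case excess over the same class is at least of order $(\log t)^{-1/d}$.
This holds for every schedule, even with feedback, centered homotopies or
up to $t$ path-integral replicas.
Under the randomized exponential time hypothesis, no algorithm running in
time polynomial in $n$ and $t$ has an exponent better than $1/(d-1)$.
On planar graphs with arbitrary weights, temperatures proportional to the
weights bring the network within any fixed fraction of the total weight in
polynomial time, while a common temperature can need exponential time on a star.
\end{abstract}

\section{Introduction}

A function $V$ of many continuous variables can be minimized by the
diffusion network of \cite{wong}, which finds the ground states under
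logarithmic cooling \cite{hks,kesidis95}. Kesidis \cite{kesidis09} proposed
to improve on thermal annealing by replacing $V$ with $V-\Gamma(t)\tV$,
where the auxiliary function $\tV$ contracts the landscape nonuniformly.
His analysis of this ``quantum'' network concerns convergence, and does not
show that it is faster. For large locally coupled systems, such as images
and spin glasses, speed is measured by the residual energy per site. This is
expected to decay as $(\log t)^{-\zeta}$ \cite{huse-fisher}, and a main
argument for quantum annealing has been the prediction that it raises
$\zeta$ \cite{santoro}.

We show that the worst-case exponent can be raised by running the neurons
at different temperatures and speeds. For smooth finite-range objectives on
$\mathbb{Z}^d$, $d\geq 2$, with partial derivatives bounded by one:
\begin{itemize}
\item temperatures and gains that depend only on the interaction graph and
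the horizon give $\zeta=1/(d-1)$, up to powers of $\log\log t$
(Theorem~\ref{rate});
\item a common temperature and gain give $\zeta\leq 1/d$ from a uniformly
random start, under any schedule and with several quantum-type modifications
(Corollary~\ref{common});
\item under the randomized exponential time hypothesis, every algorithm with
running time polynomial in $t$ and the number of sites has
$\zeta\leq 1/(d-1)$ (Theorem~\ref{eth}).
\end{itemize}
The first result extends to graphs with small separators. On weighted planar
graphs, the advantage becomes that of polynomial over exponential time
(Theorem~\ref{planar} and Corollary~\ref{common}).

The heuristic is as follows. Accuracy $1/L$ per site requires optimizing
blocks of side $L$ at a temperature $T\approx1/L$. A block has barriers of
height $L^{d-1}$, so $\log t\approx L^{d-1}/T\approx L^d$. Now cut the block
by walls, cut the pieces again, and so on. Only a fraction $1/\ell$ of the
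neurons lie on walls of spacing $\ell$, so these can be kept hot at little
cost in energy. If they are also slow, they feel the free energy of the
pieces that they separate, which varies by at most $\ell^{d-1}$. At temperature
$(\ell/L)^{d/2}$, every scale relaxes by $\log t\approx L^{d-1}$.
In effect, the fast neurons generate an auxiliary function for the slow ones.

Langevin systems with separated time scales and several temperatures, and
their nested Gibbs laws, are known in statistical physics \cite{pcs,ck,ckm}.
The closest rigorous work is \cite{amm}, which treats two scales using
conditional relative entropies and logarithmic Sobolev inequalities. We use
the same tools, but need bounds that are explicit in a growing number of
scales and involve only first derivatives of $V$. Nonuniform temperatures
have been used heuristically in optimization \cite{mohseni}. Approximation by
dynamic programming over separators is classical \cite{lt80,baker}. What is
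new here is that a diffusion with one state variable per site, driven only by
$\nabla V$ and noise, attains the exponent of dynamic programming.

\section{Specification of a Multi-Temperature Diffusion Machine}

Let $G$ be a graph on the neurons $1,\dots,n$. An {\em objective on $G$} is
a $C^\infty$ function $V$ on $[-1,1]^n$ with $\partial_i\partial_jV\equiv0$
whenever $i\neq j$ are not adjacent. We assume
\[ |\partial_iV|\leq a_i\leq 1 \]
and call $a_i$ the {\em weight} of neuron $i$. No bound on higher
derivatives is used. Ising energies are included: their multilinear
extensions have the same minimum, and independent rounding of $x$ to a
vertex preserves the energy in expectation.

Neuron $i$ has a temperature $T_i\in(0,1]$ and a gain $\kappa_i\leq 1$, and obeys
\[
\dd u_i=-\partial_iV(x)\dd t+\sqrt{\frac{2T_i}{\kappa_i(1-x_i^2)}}\dd W_i,
\qquad x_i=\tanh(\kappa_iu_i),
\]
with $W$ a standard Brownian motion. By It\^{o}'s rule,
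\begin{equation}\label{machine}
\dd x_i=-\kappa_i\big[(1-x_i^2)\partial_iV(x)+2T_ix_i\big]\dd t
+\sqrt{2\kappa_iT_i(1-x_i^2)}\dd W_i .
\end{equation}
We take (\ref{machine}) as the definition and allow $\kappa_i=0$, which
{\em clamps} neuron $i$ at its initial value. Equal temperatures and equal
gains give the network of \cite{wong}. Since $\kappa_i\leq1$, nothing is
gained by rescaling time.

Throughout, $\dd x$ is the uniform {\em probability} measure in the variables
concerned, and $D_i:=\sqrt{1-x_i^2}\,\partial_i$. The unclamped $x_i$ are the
heights of a diffusion on a product of unit spheres $S^2$ with generator
$\sum_i\kappa_i(T_i\Delta_i-\nabla_iV\cdot\nabla_i)$. This diffusion is elliptic
on a compact manifold and does not hit the poles. Hence densities are smooth
and positive for $t>0$, and integration by parts gives no boundary terms.

To choose the parameters, give each neuron a {\em level}
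$\ell(i)\in\{0,\dots,K\}\cup\{\infty\}$. A {\em $k$-cluster} is a connected
component of the subgraph induced by the neurons of level at most $k$. The
neurons of level exactly $k$ in one $k$-cluster, if there are any, form a
{\em group} of level $k$. We require that
\[ \begin{array}{l}
\mbox{neurons of level $\infty$ are clamped,}\\
\mbox{neurons of level $k$ have gain $\eta^{2k}$, for some $\eta\in(0,1]$,}\\
\mbox{the neurons of a group $S$ share a temperature $T_S$,}\\
\mbox{$0<\tau\leq T_i\leq a_i$ for every unclamped $i$, and}\\
\mbox{every $K$-cluster has at most $N$ neurons.}
\end{array}\]
Define
\[
R:=N/\tau,\qquad
b_k:=\max_{S\text{ of level }k}\ \frac{2}{T_S}\sum_{i\in S}a_i ,
\]
with $b_k=0$ if level $k$ is empty. We write $x_{[k]}$, $x_{\geq k}$ and
$x_{>k}$ for the unclamped variables of level equal to, at least, and greater
than $k$. Clamped variables are treated as constants.

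The law that the network will approach is built from the soft minima
\[ \cM_SF:=-T_S\log\int e^{-F/T_S}\dd x_S . \]
The operator $\cM_S$ preserves the bounds $|\partial_iF|\leq a_i$.
Let $F_0=V$, and obtain $F_{k+1}(x_{>k})$ from $F_k(x_{\geq k})$ by applying
$\cM_S$ for each group $S$ of level $k$.
For fixed $x_{>k}$, the function $V$ is a sum with one term for each
$k$-cluster. A group of level at most $k$ lies in a single $k$-cluster, so
its soft minimum acts on a single term. Thus, for fixed $x_{>k}$, $F_k$ is a
sum of functions of the separate groups of level $k$. It follows that
\[ \mu_S:=\exp\big(-(F_k-\cM_SF_k)/T_S\big) \]
depends only on $(x_S,x_{>k})$ and is a probability density in $x_S$, and that
\begin{equation}\label{telescope}
F_k-F_{k+1}=-\sum_{S\text{ of level }k}T_S\log\mu_S .
\end{equation}
Let $\mu_k$ be the product of the $\mu_S$ of level $k$. The {\em nested Gibbs
law} is $\mu:=\prod_{k=0}^K\mu_k$. Under it, $\mu_k$ is the conditional
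density of $x_{[k]}$ given $x_{>k}$.

For $\ell(i)>k$, differentiate (\ref{telescope}) in $x_i$ and average under
$\mu_k$. This gives $\partial_iF_{k+1}=\int\partial_iF_k\,\mu_k\dd x_{[k]}$.
By induction,
\begin{equation}\label{force}
\partial_iF_k=\E_\mu[\,\partial_iV\mid x_{\geq k}\,]
\qquad\mbox{for }k\leq\ell(i)\leq K.
\end{equation}

\section{Convergence to the nested Gibbs law}

Different $K$-clusters evolve independently, and $\mu$ is a product over
them. In this section we consider a single $K$-cluster, so there are at most
$N$ variables. The initial state is arbitrary.

Let $m_k$ be the density of $x_{\geq k}(t)$, with $m_{K+1}=1$, and let $\E$
denote expectation at time $t$. Define
\[
H_k:=\E\log m_k,\qquad
h_k:=\E\log\frac{m_k}{m_{k+1}\mu_k},\qquad
z_k:=h_k+\eta H_k .
\]
Then $0\leq H_k\leq H_0$ and $h_k\geq0$. By the chain rule, $\sum_{j<k}h_j$
is the mean relative entropy of the conditional law of the levels below $k$,
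given $x_{\geq k}$, with respect to its counterpart under $\mu$. In
particular, $\sum_{j\leq K}h_j$ is the relative entropy of the law of $x(t)$
with respect to $\mu$. The small term $\eta H_k$ in $z_k$ is what lets us
avoid second derivatives of $V$.

Let $\gamma_k\in(0,1]$ be such that, for every $x_{>k}$ and every smooth
positive density $q$ in $x_{[k]}$,
\begin{equation}\label{lsi}
\gamma_k\int q\log\frac{q}{\mu_k}\dd x_{[k]}\leq
\frac{\tau}{2}\sum_{\ell(i)=k}\int\Big(D_i\log\frac{q}{\mu_k}\Big)^2q\dd x_{[k]} .
\end{equation}

\begin{theorem}\label{z-bound}
For $0\leq k\leq K$ and $t>0$,
\[
\dot z_k\leq\eta^{2k}\Big(-\gamma_kz_k+R\sum_{j<k}z_j+\eta\,(H_0+5R^3)\Big).
\]
\end{theorem}

\proof
Put $s_i=D_i\log m_k$ and $s_i'=D_i\log m_{k+1}$. For a fixed smooth function
$\varphi(x_{\geq k})$, integration by parts gives
\[
\frac{\dd}{\dd t}\E\varphi
=-\sum_{\ell(i)\geq k}\kappa_i\,\E\big[D_i\varphi\,(T_is_i+D_iV)\big].
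\]
Since $\dot H_k=\int\dot m_k\log m_k\dd x$, it follows that
\begin{equation}\label{H-dot}
\dot H_k=-\sum_{\ell(i)\geq k}\kappa_i\E\big[s_i(T_is_i+D_iV)\big]
\leq-\frac12\sum_{\ell(i)\geq k}\kappa_iT_i\E s_i^2+\frac{\eta^{2k}R}{2}.
\end{equation}
For $\ell(i)>k$ we have $\E[s_i\mid x_{>k}]=s_i'$, so
$\E s_i^2-\E s_i'^2=\E(s_i-s_i')^2$. Differentiating
$h_k=H_k-H_{k+1}-\E\log\mu_k$ now gives $\dot h_k=I+I'$, where
\begin{eqnarray*}
I&=&-\eta^{2k}\sum_{\ell(i)=k}\E\big[(s_i-D_i\log\mu_k)(T_is_i+D_iV)\big],\\
I'&=&\sum_{\ell(i)>k}\kappa_i\,\E\big[-T_i(s_i-s_i')^2-(s_i-s_i')D_iV\\
&&\qquad\qquad\quad+\,(D_i\log\mu_k)(T_is_i+D_iV)\big].
\end{eqnarray*}

Consider $I$ first. For $\ell(i)=k$, let
$r_i=s_i-D_i\log\mu_k=s_i+D_iF_k/T_i$, which is a function of $x_{\geq k}$.
By (\ref{force}), the $i$th expectation in $I$ equals $\E[T_ir_i^2+r_ie_i]$, where
\[ e_i:=\E[D_iV\mid x_{\geq k}]-\E_\mu[D_iV\mid x_{\geq k}]. \]
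As $|D_iV|\leq1$, Pinsker's inequality gives $\E e_i^2\leq2\sum_{j<k}h_j$. Also
\[ T_ir_i^2+r_ie_i\geq\frac{\tau}{2}r_i^2-\frac{e_i^2}{2\tau}. \]
Applying (\ref{lsi}) to $q=m_k/m_{k+1}$ and averaging over $x_{>k}$, we get
\begin{equation}\label{I}
I\leq\eta^{2k}\Big(-\gamma_kh_k+R\sum_{j<k}h_j\Big).
\end{equation}

In $I'$, the first two terms in brackets add up to at most $1/(4\tau)$.
Each group has $|\partial_i\log\mu_S|\leq2/\tau$ and there are at most $N$
groups, so $|D_i\log\mu_k|\leq2R$. The third term is therefore at most
\[ \frac{\eta}{2}T_is_i^2+\frac{2R^2}{\eta}+2R. \]
Since $\kappa_i\leq\eta^{2k+2}$ for $\ell(i)>k$, and $1\leq N\leq R$,
\begin{equation}\label{II}
I'\leq\frac{\eta}{2}\sum_{\ell(i)>k}\kappa_iT_i\E s_i^2+\frac{17}{4}\eta^{2k+1}R^3 .
\end{equation}
Add (\ref{I}), (\ref{II}) and $\eta$ times (\ref{H-dot}). The terms in
$\E s_i^2$ have a nonpositive total. To finish, use $h_j\leq z_j$ and
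$-\gamma_kh_k\leq-\gamma_kz_k+\eta H_0$.
\qed

\begin{lemma}\label{gamma-bound}
Inequality (\ref{lsi}) holds with $\gamma_k=\tau e^{-b_k}$. Moreover, for all $t\geq1$,
\[ H_0\leq\bar H:=2R\big(1+K\log(1/\eta)\big). \]
\end{lemma}

\proof
We use three standard facts about the inequality
$\int q\log q\dd\nu\leq C\int|\nabla\log q|^2q\dd\nu$ for probability
densities $q$ with respect to $\nu$ \cite[Ch.~5]{bgl}.
It holds with $C=1/2$ for the uniform law on $S^2$ (Bakry--\'Emery).
Tilting $\nu$ by $e^{-U}$ multiplies $C$ by at most $e^{\sup U-\inf U}$
(Holley--Stroock). For a product law, the largest constant of a factor suffices.
The oscillation of $F_k/T_S$ in $x_S$ is at most $b_k$, so the first claim follows.

By the Markov property and convexity of entropy, it suffices to prove the
second claim at $t=1$ from a fixed initial point. Let $q$ be the density at
time $1$ when $V$ is replaced by $0$. By Girsanov's theorem, the relative
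entropy of $m_0$ with respect to $q$ is at most $\sum_i\kappa_i/(4T_i)\leq R/4$.
The heat kernel of $S^2$ at time $s\leq1$ is at most
\[
\sum_{l\geq0}(2l+1)e^{-l(l+1)s}\leq1+\frac32\int_0^\infty e^{-sy}\dd y\leq\frac3s .
\]
Here $s=\kappa_iT_i\geq\eta^{2K}\tau$. So
$H_0\leq R/4+N\log(3\eta^{-2K}/\tau)\leq\bar H$.
\qed

\begin{corollary}\label{converge}
Suppose that
\begin{equation}\label{B-def}
B\geq\sum_{k=0}^K\big(b_k+3\log(3R)\big),\qquad
\eta=e^{-5B},\qquad t\geq e^{(10K+2)B}.
\end{equation}
Then, in each $K$-cluster and from any initial state, the law of $x(t)$ has
relative entropy at most $e^{-2B}$ with respect to $\mu$.
\end{corollary}

\proof
We have $27R^3\leq e^B$ and $B\geq3(K+1)$. The latter implies
$1+5(K+1)B\leq1+\frac53B^2\leq e^B$. Hence
\[ Q:=2\bar H+5R^3\leq9R^3(1+5KB)\leq e^{2B}. \]
Since $-\log\mu_S\leq2|S|/\tau$, we have $\sum_kh_k\leq H_0+2R$. So
$z_k\leq Q$ at all times after $1$.

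Take $\gamma_k=\tau e^{-b_k}$. Set $t_{-1}=1$, $Z_{-1}=\eta Q$, and
\[
t_k=t_{k-1}+\frac{\log(1/\eta)}{\eta^{2k}\gamma_k},\qquad
Z_k=Z_{k-1}+\sup_{s\geq t_k}z_k(s).
\]
After time $t_{k-1}$, Theorem~\ref{z-bound} gives
$\dot z_k\leq\eta^{2k}(-\gamma_kz_k+RZ_{k-1})$. By Gronwall's lemma,
$z_k\leq\eta Q+RZ_{k-1}/\gamma_k$ after time $t_k$. Therefore
\[ Z_k\leq(2+R/\gamma_k)Z_{k-1}\leq3R^2e^{b_k}Z_{k-1}, \]
and so $\sum_kh_k\leq Z_K\leq e^B\eta Q\leq e^{-2B}$ after time $t_K$.
Finally, $1/\gamma_k\leq e^B$, so
$t_K\leq1+5(K+1)Be^{(10K+1)B}\leq e^{(10K+2)B}$.
\qed

\section{Global optimization by multi-temperature annealing}

We return to the whole network. Under $\mu$, the cost in energy of each
neuron is governed by its own temperature.

\begin{theorem}\label{energy}
Under (\ref{B-def}), from any initial state,
\[
\E V(x(t))-\min V\leq2\sum_{\ell(i)=\infty}a_i
+\sum_{\ell(i)\leq K}T_i\log\frac{15a_i}{T_i}.
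\]
\end{theorem}

\proof
Clamping raises the minimum of $V$ by at most the first sum.
Let $F$ satisfy $|\partial_iF|\leq a_i$ and be minimized at $x^*$. In the
integral defining $\cM_SF$, keep only the box $|x_i-x_i^*|\leq T_S/a_i$,
$i\in S$. Its measure is at least $\prod_{i\in S}T_S/(2a_i)$, and
$F\leq\min F+|S|T_S$ on it. So
\[ \min\cM_SF\leq\min F+\sum_{i\in S}T_i\log(2ea_i/T_i). \]
Applying this to every group, the constant $F_{K+1}$ exceeds the clamped
minimum by at most $\sum_{\ell(i)\leq K}T_i\log(2ea_i/T_i)$.

Summing (\ref{telescope}) over $k$ and using $\E_\mu\log\mu_S\geq0$ gives
$\E_\mu V\leq F_{K+1}$. The term of $V$ belonging to one $K$-cluster has
oscillation at most $2N$. By Corollary~\ref{converge} and Pinsker's
inequality, replacing $\mu$ by the law of $x(t)$ changes its mean by at most
$\sqrt2Ne^{-B}\leq\tau$. These errors total at most $\sum_{\ell(i)\leq K}T_i$,
and $2e^2<15$.
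\qed

Say that $G$ has {\em $(A,\alpha)$-separators} if every induced subgraph on
$m$ vertices can be split into components of size at most $m/2$ by deleting
at most $Am^\alpha$ vertices. Planar graphs, and graphs excluding a fixed
minor, have this property with $\alpha=1/2$ \cite{lt79,ast}. A graph on a
subset of $\mathbb{Z}^d$ has {\em range $r$} if its edges have length at most
$r$. Such a graph has the property with $\alpha=1-1/d$ and $A=A(d,r)$, by the
separator theorem for balls of bounded overlap \cite{mttv}. (Where these
theorems give a fixed fraction larger than $1/2$, apply them a bounded number
of times.) The following is our main result.

\begin{theorem}\label{rate}
Let $G$ have $(A,\alpha)$-separators with $1/2\leq\alpha<1$, and let $t\geq16$.
There are constant temperatures and gains, at most $1$ and depending only on
$G,A,\alpha$ and $t$, with the following property. For every objective $V$ on $G$
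with all $|\partial_iV|\leq1$, every initial state and every $s\geq t$,
\[
\frac{\E V(x(s))-\min V}{n}\leq
\begin{cases}
C\,(\log\log t)^4/\log t, & \alpha=1/2,\\[1mm]
C\,(\log\log t/\log t)^{(1-\alpha)/\alpha}, & \alpha>1/2,
\end{cases}
\]
where $C=C(A,\alpha)$. For finite range on $\mathbb{Z}^d$, $d\geq2$, the exponent
$(1-\alpha)/\alpha$ is $1/(d-1)$.
\end{theorem}

\proof
Assign levels by nested dissection, for $k=\lceil\log_2n\rceil$ down to $0$.
At step $k$, the components of the remaining graph have at most $2^k$
vertices. From each one with more than $2^{k-1}$ vertices, delete a separator
and give its vertices level $k$. Every vertex has received a level after step
$0$, and the components at step $k$ are the $k$-clusters. So a group of level
$k$ has at most $A2^{k\alpha}$ neurons, and the number of neurons of level $k$ is
\[ n_k\leq2An\,2^{-k(1-\alpha)}. \]

Fix $K\geq0$ and clamp all levels above $K$. Give level $k\leq K$ the temperature
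\begin{equation}\label{temps}
T^{(k)}=2^{-(K-k)/2}.
\end{equation}
We may take $a_i=1$, $N=2^K$ and $\tau=2^{-K/2}$. With
$\sigma=2^{1/2-\alpha}\leq1$,
\[
b_k\leq2A\,2^{K\alpha}\sigma^{K-k},\qquad
n_kT^{(k)}\leq2An\,2^{-K(1-\alpha)}\sigma^{K-k}.
\]
So (\ref{B-def}) allows $B$ to be
\[
B_K:=2A\,2^{K\alpha}\sum_{j=0}^K\sigma^j+3(K+1)\log(3\cdot2^{3K/2}),
\]
and this fixes the gains. By Theorem~\ref{energy}, at all times after
$t^*_K:=e^{(10K+2)B_K}$ the expected excess per neuron is at most
\begin{equation}\label{excess}
C\,2^{-K(1-\alpha)}\sum_{j=0}^K(j+1)\sigma^j .
\end{equation}

Choose the largest $K$ with $t_K^*\leq t$. (If there is none, $t$ is bounded
and the claim is trivial, since the excess per neuron is at most $2$.) Then
$K+1\leq C\log\log t$ and $t<t^*_{K+1}$.
If $\alpha>1/2$, both sums over $j$ are bounded, so
$\log t\leq C(K+1)2^{K\alpha}$.
If $\alpha=1/2$, then $\log t\leq C(K+1)^22^{K/2}$, and the sum in
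(\ref{excess}) is at most $(K+1)^2$. In either case, substituting the resulting
lower bound on $2^K$ in (\ref{excess}) gives the claim.
\qed

If the horizon is not known, run the stages $K=0,1,2,\dots$ in turn, stage
$K$ for time $t^*_K$. Since the initial state of a stage is arbitrary, the
state at the end of the last stage completed by time $t$ obeys the same bound
with a larger $C$.

When the weights are very unequal, the error should be compared with
$\sum_ia_i$ rather than with $n$. Heavy neurons then cannot all be clamped.

\begin{theorem}\label{planar}
For each $\varepsilon\in(0,1)$ there is $C(\varepsilon)<\infty$ with the
following property. Given a planar graph $G$ and weights with $\max_ia_i=1$,
there are temperatures and gains, at most $1$ and depending only on $G$, the
weights and $\varepsilon$, such that
\[
\E V(x(t))-\min V\leq\varepsilon\sum_ia_i
\qquad\forall\,t\geq(2n)^{C(\varepsilon)},
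\]
for every objective $V$ on $G$ with $|\partial_iV|\leq a_i$ and every initial state.
\end{theorem}

\proof
A graph has treedepth at most $D$ if its vertices can be arranged in a rooted
forest, at depths $1,\dots,D$, so that every edge joins a vertex to one of its
ancestors. Dvo\v{r}\'ak and Sereni \cite{ds} show that for each integer
$q\geq2$, every planar graph has a random vertex set $X$ such that
$\P(i\in X)\leq1/q$ for all $i$ and $G-X$ has treedepth at most $D=O(q^3\log q)$.

Take $q=\lceil8/\varepsilon\rceil$ and fix an outcome with
$\sum_{i\in X}a_i\leq\frac1q\sum_ia_i$. Clamp $X$ and all neurons with
$a_i<\varepsilon/(8n)$. The first term in Theorem~\ref{energy} is then at
most $\frac{\varepsilon}{2}\sum_ia_i$.

Give an unclamped neuron of depth $j$ the level $D-j$, so that $K=D-1$.
A cluster of that level lies in a single subtree rooted at depth $j$. Hence
every group is a single neuron. Set $T_i=\delta a_i$, where $\delta\in(0,1)$
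satisfies $\delta\log(15/\delta)\leq\varepsilon/2$. The second term in
Theorem~\ref{energy} is then at most $\frac{\varepsilon}{2}\sum_ia_i$.
Here $b_k\leq2/\delta$, and we may take $N=n$ and $\tau=\delta\varepsilon/(8n)$.
So (\ref{B-def}) allows $B=O_\varepsilon(\log2n)$.
\qed

For example, on planar weighted {\sc Max-2Sat} the total weight is at most a
constant times the optimum. There the network, followed by independent
rounding, attains any fixed approximation ratio below $1$, in expectation, in
polynomial time.

\section{Limits of annealing at a common temperature}

In the angles $\theta_i=\arcsin x_i$, the network (\ref{machine}) with unit
gains and a common temperature $T$ becomes
\[
\dd\theta_i=-(\partial_{\theta_i}V+T\tan\theta_i)\dd t+\sqrt{2T}\dd W_i .
\]
We allow considerably more. A {\em common-temperature scheme} consists of $M$
replicas $\theta^p(t)\in(-\frac\pi2,\frac\pi2)^n$, with each $x^p(0)$ uniform on
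the cube, that satisfy
\begin{equation}\label{scheme}
\dd\theta^p_i=-\Big[\rho_p\,\partial_{\theta_i}V(\theta^p)+T_p\tan\theta_i^p
+\sum_{p'}J_{pp'}(\theta^p_i-\theta^{p'}_i)+\beta_i^p\Big]\dd t
+\sqrt{2T_p}\dd W_i^p .
\end{equation}
The coefficients are progressively measurable and locally integrable in time,
may depend on $V$, and obey
\[
\rho_p\geq0,\qquad0\leq T_p\leq1,\qquad J_{pp'}=J_{p'p}\geq0,\qquad
\theta_i^p\beta_i^p\geq-T_p/50 .
\]
This covers reheating, feedback control of the temperature, and exchange of
temperatures between replicas. Replicas coupled in a ring give the
path-integral form of simulated quantum annealing. Of the networks
$V-\Gamma\tV$ in \cite{kesidis09}, with $0\leq\Gamma\leq1$, it covers
\begin{itemize}
\item the contraction $\tV=V$;
\item every {\em centered} homotopy, $\tV=V-V_0$ with $x_i\partial_iV_0\geq0$ for all $i$;
\item any $\tV$ with $\Gamma|\partial_i\tV|\leq T/50$ at all times.
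\end{itemize}

Write $\partial S$ for the set of edges leaving $S$, and let
$\iota(G):=\min_{0<|S|\leq n/2}|\partial S|/|S|$.

\begin{theorem}\label{trap}
There is an absolute constant $c>0$ such that every connected graph $G$ on
$n\geq2$ vertices carries an objective $V$, with
$|\partial_iV|\leq\deg(i)$ in place of the bound $1$, for which every
common-temperature scheme satisfies
\[
\P\Big(\min_p\min_{s\leq t}V(x^p(s))<\min V+c\,\iota(G)\,n\Big)
\leq M(1+nt)\,e^{-n/300}\qquad\forall\,t\geq0 .
\]
\end{theorem}

\proof
We construct $V$ so that it is nondecreasing along rays in the ball
${\cal B}=\{|\theta|^2<6n/5\}$ but has its minimum outside $\cal B$.
Fix smooth functions on $[-\frac\pi2,\frac\pi2]$ as follows, with $\|\cdot\|$
the supremum norm:
\begin{itemize}
\item $\psi\geq0$ vanishes outside $(1.2,1.5)$ and has $\psi''>0$ on
$(1.2,1.4]$; put $g(y)=y\psi'(y)$;
\item $v$ is nondecreasing, vanishes up to $1.35$, has $v'\geq3\|g\|$ on
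$[1.4,1.5]$, and is constant from $1.55$ on;
\item $w$ is nondecreasing, vanishes up to $1.3$, and equals $1$ from $1.35$ on.
\end{itemize}
Let $\iota=\iota(G)$, $\lambda=\iota g(1.3)/(20\|w'\|)$ and
$\phi(y)=\sqrt{y^2+\delta^2}-\delta$, with $\delta>0$ to be chosen. Define
\[
U=\sum_{\text{edges }ij}\phi\big(\psi(\theta_i)-\psi(\theta_j)\big)
+\sum_i\deg(i)\,v(\theta_i)-\lambda\sum_iw(\theta_i).
\]
The functions $\psi,v,w$ are constant near $\pm\frac\pi2$. Also $|\phi'|\leq1$
and $\iota\leq\deg(i)$. So $U$ is smooth in $x$ and
$|\partial_iU|\leq C_0\deg(i)$, with $C_0$ an absolute constant. Set $V=U/C_0$.

At $\theta\equiv1.35$ we have $U=-\lambda n$. In $\cal B$, at most $5n/6$
coordinates exceed $1.2$, so $U\geq-5\lambda n/6$. Thus
$V\geq\min V+c\iota n$ on $\cal B$.

Next we show that $\theta\cdot\nabla_\theta U\geq0$ on $\cal B$. We have
\begin{eqnarray}
\theta\cdot\nabla_\theta U&=&\sum_{\text{edges }ij}
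\phi'\big(\psi(\theta_i)-\psi(\theta_j)\big)\big(g(\theta_i)-g(\theta_j)\big)
\nonumber\\
&&+\sum_i\deg(i)\,\theta_iv'(\theta_i)-\lambda\sum_i\theta_iw'(\theta_i).
\label{radial}
\end{eqnarray}
Let $Y=\{i:\theta_i\in[1.4,1.5]\}$. Put $g_i=0$ for $i\in Y$ and
$g_i=g(\theta_i)\geq0$ otherwise. For $i\notin Y$, $g_i$ is a fixed, uniformly
continuous, increasing function of $\psi(\theta_i)$. So the term of an edge
that avoids $Y$ is nonnegative, and it tends to $|g_i-g_j|$ uniformly as
$\delta\to0$. The term of an edge that meets $Y$ is at least $-2\|g\|$. Its
share of the second sum is at least $3\|g\|$, for a total of at least
$|g_i-g_j|$. Hence, for $\delta$ small enough, the first two sums in
(\ref{radial}) together are at least
\[
\max\Big\{0,\ \sum_{\text{edges }ij}|g_i-g_j|-\frac{\iota g(1.3)}{10}\Big\}.
\]
On $\cal B$, each set $S=\{i:g_i>y\}$ with $y\geq0$ has $|S|\leq5n/6$, and
hence $|\partial S|\geq\iota|S|/5$. Integrating over $y$,
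\[
\sum_{\text{edges }ij}|g_i-g_j|\geq\frac{\iota}{5}\sum_ig_i
\geq\frac{\iota g(1.3)}{5}\,\nu,\qquad
\nu:=\#\{i:\theta_i\in[1.3,1.35]\}.
\]
The term subtracted in (\ref{radial}) is at most
$2\lambda\|w'\|\nu=\iota g(1.3)\nu/10$. So (\ref{radial}) is nonnegative,
both when $\nu=0$ and when $\nu\geq1$.

It remains to bound the first time $t_{\cal B}$ at which some replica is
outside $\cal B$. Let $\Phi(\theta)=e^{|\theta|^2/20}$ and apply It\^{o}'s rule
to $\sum_p\Phi(\theta^p)$ before $t_{\cal B}$. By the above, the terms in $V$
give nonpositive drift. So does the coupling, which contributes
\[
-\sum_{p<p'}J_{pp'}\big(\nabla\Phi(\theta^p)-\nabla\Phi(\theta^{p'})\big)
\cdot(\theta^p-\theta^{p'})\leq0
\]
by convexity of $\Phi$. Since $y\tan y\geq y^2$, the remaining drift from
replica $p$ is at most
\[
\frac{T_p}{10}\Big(\frac{51}{50}\,n-\frac9{10}|\theta^p|^2\Big)\Phi(\theta^p)
\leq n\,e^{17n/300},
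\]
because the bracket is positive only if $|\theta^p|^2<17n/15$.
Initially $\E\theta_i^2=\pi^2/4-2<1/2$, so
$\E e^{\theta_i^2/20}\leq1+\E\theta_i^2/10\leq e^{17/300}$. Therefore
\[
\E\sum_p\Phi\big(\theta^p(t\wedge t_{\cal B})\big)\leq M(1+nt)\,e^{17n/300}.
\]
Outside $\cal B$ we have $\Phi\geq e^{18n/300}$. Markov's inequality completes
the proof.
\qed

\begin{corollary}\label{common}
(a) Let $d\geq2$ and $t\geq16$. On every cubic box in $\mathbb{Z}^d$ of side at least
$C_d(\log t)^{1/d}$, there is a nearest-neighbor objective with
$|\partial_iV|\leq1$ such that every common-temperature scheme with $M\leq t$ has
\[
\frac1n\,\E\Big[\min_p\min_{s\leq t}V(x^p(s))-\min V\Big]\geq c_d(\log t)^{-1/d}.
\]
(b) On the star with $n$ vertices and weights $a_i=\deg(i)/(n-1)$, there is an
objective on which every common-temperature scheme with $M\leq e^{n/900}$ stays
at least $\frac c2\sum_ia_i$ above the minimum until time $e^{n/900}$, with
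probability tending to $1$ as $n\to\infty$.
\end{corollary}

\proof
A constant factor in $V$ can be absorbed in $\rho_p$, so we may normalize freely.

(a) In a box of side $L$, join each ordered pair of sites by changing the
coordinates in order. Each edge lies on at most $L^{d+1}/2$ of these paths,
so $\iota\geq2/L$. Take the least $L\geq2$ with
$t(1+L^dt)e^{-L^d/300}\leq1/2$; then $L\leq C_d(\log t)^{1/d}$.
Cover at least a fraction $2^{-d}$ of the given box by disjoint boxes of side
$L$. On each, put the objective of Theorem~\ref{trap} divided by $2d$. The
coordinates in each small box satisfy an equation of the form (\ref{scheme}).
So each small box, with probability at least $1/2$, has excess at least
$cL^{d-1}/d$ in all replicas at all times up to $t$. Now sum over the boxes.

(b) The star has $\iota=1$ and $\sum_ia_i=2$. Divide the objective of
Theorem~\ref{trap} by $n-1$.
\qed

Exponential lower bounds for discrete simulated annealing on trees, for the
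exact maximum independent set problem, appear in \cite{cmrw}.

\section{Optimality of the exponent}

The randomized exponential time hypothesis implies that no bounded-error
algorithm decides {\sc 3Sat} with $m_0$ clauses in time $2^{o(m_0)}$
\cite{ipz}. The following adapts to lattices an argument of Marx \cite{marx}
for planar approximation schemes.

\begin{theorem}\label{eth}
Assume the randomized exponential time hypothesis. For each $d\geq2$ there is
a range $r$ for which the following is impossible when $\zeta>1/(d-1)$:
given $t$ and a multilinear objective of range $r$ on $n$ sites of
$\mathbb{Z}^d$, with rational coefficients and $|\partial_iV|\leq1$, compute in
randomized time polynomial in $t$ and the input size a point $x$ with
$\E V(x)-\min V=O(n(\log t)^{-\zeta})$.
\end{theorem}

\proof
By the nearly linear PCP theorem \cite{dinur} and standard degree reduction,
a formula with $m_0$ clauses can be converted in polynomial time into a
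{\sc 3Sat} formula with $m=m_0(\log m_0)^{O(1)}$ clauses in which each variable
occurs $O(1)$ times. The new formula is satisfiable if the old one is.
Otherwise every assignment violates $\Omega(m)$ of its clauses.

Take $L=\Theta(m^{1/(d-1)})$. Place the variables at distinct sites on the
bottom face, and the clauses at distinct sites on the top face, of a box with
base $\{1,\dots,L\}^{d-1}$. The incidences between variables and clauses split
into $O(1)$ matchings. Any permutation of the base grid can be carried out in
$O(L)$ rounds of disjoint swaps of neighbors \cite{acg}. Using the height as
time, we obtain a path for each incidence, with steps of bounded length and
$O(1)$ paths through each site, in a box of height $O(L)$.

Each variable has one bit, which is the first bit of all its paths, and every
later point of each path has a bit of its own. Refining the lattice by a
constant factor gives each bit its own site. Let $V$ count the disagreements
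between consecutive bits on the paths, plus the clauses violated by the last
bits of their paths. Extend $V$ multilinearly and divide by a constant so that
$|\partial_iV|\leq1$. Then $n=O(L^d)$ and the range is bounded in terms of $d$.

A clause violated by the variable bits either is counted or has a disagreement
on one of its own paths. So $\min V=0$ in the satisfiable case, and
$\min V=\Omega(L^{d-1})$ otherwise. Choose $\xi\in(1/\zeta,d-1)$ and
$t=\lceil\exp(L^\xi)\rceil$. The expected error is
$O(L^{d-\xi\zeta})=o(L^{d-1})$. By Markov's inequality, the value $V(x)$
distinguishes the two cases with bounded error, in time
$2^{O(L^\xi)}=2^{o(m_0)}$.
\qed

\section{Discussion: The source of the speedup}

\subsection{The auxiliary function generated by the network}

Suppose the temperature $T^{(k)}$ depends only on the level and increases
with it, as in (\ref{temps}). By (\ref{telescope}),
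\[
\mu\propto\exp\big(-(V-\Gamma\tV)/T^{(0)}\big),\qquad
\Gamma\tV=\sum_{k=1}^K\Big(\frac{T^{(0)}}{T^{(k-1)}}-\frac{T^{(0)}}{T^{(k)}}\Big)F_k .
\]
With $\Gamma=1-T^{(0)}/T^{(K)}$, the function $\tV$ is a convex combination of
the partial free energies $F_k$. So $\mu$ is the Gibbs-like law of
\cite{kesidis09} for an auxiliary function that contracts each length scale by
a different factor. This function is defined by high-dimensional integrals, but
the network never evaluates them. By (\ref{force}), the gradient of $F_k$ is
the average force that the faster neurons exert on the slower ones.

\subsection{The role of the continuum}

The same recipe can fail for spin flips. Let $V(y,s)=-sy-y/2$, where
$y=\pm1$ is fast and cold and $s=\pm1$ is slow. In the limit, $y=s$ whenever
a flip of $s$ is attempted. The flip costs $2$ from either state, so $s$ is
unbiased at every positive temperature, although the two states have energies
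$-3/2$ and $-1/2$. A slowly diffusing $s$ lets $y$ adjust along the way, and
so it feels the true effective potential $-|s+1/2|$.

\subsection{Limitations}

All the bounds are worst-case. They do not identify the exponent for random
couplings studied in \cite{huse-fisher,santoro}. The gains in (\ref{B-def}) are
very widely separated, and we make no claim about practical time scales. The
objectives of Theorem~\ref{trap} resemble total-variation image energies, and
their second derivatives are not bounded uniformly in $n$. We have not proved
the lower bound for quadratic objectives, or for auxiliary functions outside
the class (\ref{scheme}), such as the kinetic ones of \cite{kesidis09} at
arbitrary strength.

\begin{thebibliography}{99}

\bibitem{amm} D. Alberici, N. Macris and E. Mingione. On the convergence to the
non-equilibrium steady state of a Langevin dynamics with widely separated time
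scales and different temperatures. {\em Ann. Henri Poincar\'e}, 25, 2024.

\bibitem{acg} N. Alon, F.R.K. Chung and R.L. Graham. Routing permutations on
graphs via matchings. {\em SIAM J. Discrete Math.}, 7, 1994.

\bibitem{ast} N. Alon, P. Seymour and R. Thomas. A separator theorem for
nonplanar graphs. {\em J. Amer. Math. Soc.}, 3, 1990.

\bibitem{baker} B.S. Baker. Approximation algorithms for NP-complete problems
on planar graphs. {\em J. ACM}, 41, 1994.

\bibitem{bgl} D. Bakry, I. Gentil and M. Ledoux. {\em Analysis and Geometry of
Markov Diffusion Operators}. Springer, 2014.

\bibitem{cmrw} Z. Chen, D. Mikulincer, D. Reichman and A.S. Wein. Time lower
bounds for the Metropolis process and simulated annealing. Preprint, 2023.

\bibitem{ckm} P. Contucci, J. Kurchan and E. Mingione. Equilibrium and dynamics
of a multi-bath Sherrington--Kirkpatrick model. {\em J. Phys. A}, 52, 2019.

\bibitem{ck} L.F. Cugliandolo and J. Kurchan. A scenario for the dynamics in
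the small entropy production limit. {\em J. Phys. Soc. Japan}, 69 (Suppl. A), 2000.

\bibitem{dinur} I. Dinur. The PCP theorem by gap amplification.
{\em J. ACM}, 54, 2007.

\bibitem{ds} Z. Dvo\v{r}\'ak and J.-S. Sereni. On fractional fragility rates of
graph classes. {\em Electron. J. Combin.}, 27, 2020.

\bibitem{hks} R. Holley, S. Kusuoka and D. Stroock. Asymptotics of the spectral
gap with applications to the theory of simulated annealing.
{\em J. Funct. Anal.}, 83, 1989.

\bibitem{huse-fisher} D.A. Huse and D.S. Fisher. Residual energies after slow
cooling of disordered systems. {\em Phys. Rev. Lett.}, 57, 1986.

\bibitem{ipz} R. Impagliazzo, R. Paturi and F. Zane. Which problems have
strongly exponential complexity? {\em J. Comput. System Sci.}, 63, 2001.

\bibitem{kesidis95} G. Kesidis. Analog optimization with Wong's stochastic
neural network. {\em IEEE Trans. Neural Networks}, 6, 1995.

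\bibitem{kesidis09} G. Kesidis. A quantum diffusion network. Technical Report
CSE 09-012, Pennsylvania State University, 2009.

\bibitem{lt79} R.J. Lipton and R.E. Tarjan. A separator theorem for planar
graphs. {\em SIAM J. Appl. Math.}, 36, 1979.

\bibitem{lt80} R.J. Lipton and R.E. Tarjan. Applications of a planar separator
theorem. {\em SIAM J. Comput.}, 9, 1980.

\bibitem{marx} D. Marx. On the optimality of planar and geometric approximation
schemes. In {\em Proc. IEEE FOCS}, 2007.

\bibitem{mttv} G.L. Miller, S.-H. Teng, W. Thurston and S.A. Vavasis. Separators
for sphere-packings and nearest neighbor graphs. {\em J. ACM}, 44, 1997.

\bibitem{mohseni} M. Mohseni et al. Nonequilibrium Monte Carlo for unfreezing
variables in hard combinatorial optimization. Preprint, 2021.

\bibitem{pcs} R.W. Penney, A.C.C. Coolen and D. Sherrington. Coupled dynamics of
fast spins and slow interactions in neural networks and spin systems.
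{\em J. Phys. A}, 26, 1993.

\bibitem{santoro} G.E. Santoro, R. Marto\v{n}\'ak, E. Tosatti and R. Car. Theory
of quantum annealing of an Ising spin glass. {\em Science}, 295, 2002.

\bibitem{wong} E. Wong. Stochastic neural networks. {\em Algorithmica}, 6, 1991.

\end{thebibliography}

\end{document}
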